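# On the Representation of SVR by Its Marginal Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

With ℓ noisy data, the kernel expansion of ε-insensitive Support Vector Regression (SVR) typically has a number of terms proportional to ℓ. Its degrees of freedom, instead, count only the marginal support vectors, the data on the boundary of the tube. This paper studies what is lost if SVR is replaced by the kernel interpolant through these vectors alone. SVR has no offset, and the errors are independent with regular densities.

For Sobolev kernels of order $s>d/2$ on $[0,1]^d$ and evenly spread inputs, large regions without marginal vectors are exponentially unlikely, as long as the fit stays at bounded distance from the regression function. If the regression function lies in the reproducing kernel Hilbert space and the errors are symmetric, two rates follow. For Sobolev kernels and a suitable $C$, the interpolant has $O(\ell^{d/(2s+d)})$ terms on average and attains the minimax rate in $L^q$, $1\le q<2$, and up to a logarithmic factor in $L^2$. For a Gaussian kernel, with fixed parameters, random inputs and Gaussian or log-Lipschitz errors, it has $O(\log^{d+1}\ell)$ terms on average and uniform error $\ell^{-1/2+o(1)}$ in probability. A weaker in-sample bound is derived for all bounded, strictly positive definite kernels.

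**Keywords:** support vector machines, representer theorem, degrees of freedom, sparseness, kernel interpolation

## 1. Introduction

Sparseness is a traditional argument in favor of SVR, since the observations inside the ε-tube do not enter the solution. With noisy data, however, the saving is modest. The number of support vectors generally grows linearly with the sample size, both in classification (Steinwart, 2003) and in regression (Steinwart and Christmann, 2009).

Sensitivity analysis suggests a much smaller measure of size. Dinuzzo et al. (2007) showed that the fit responds to an infinitesimal change of the outputs only through the marginal support vectors. The degrees of freedom are therefore equal to the number $m$ of these vectors, see also Gunter and Zhu (2007). This leaves a gap between the representer theorem, which needs all the support vectors, and the degrees of freedom, which count only $m$ of them. It is natural to ask whether those $m$ observations suffice to represent the estimate.

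In unpenalized linear regression with absolute loss they do, because a solution is determined by the observations that it fits exactly (Koenker and Bassett, 1978). In a Reproducing Kernel Hilbert Space (RKHS) this argument fails. The interpolation conditions no longer determine the solution, and there are open sets of data with no marginal vectors at all. A positive answer must be probabilistic, and requires information on where the marginal vectors fall.

Short expansions have so far been sought by other means. Reduced set methods approximate a trained machine through a second optimization (Burges, 1996). Nyström methods sample a set of centers and fit all the data in their span. They preserve the learning rate with a number of centers close to the effective dimension (Bach, 2013; Rudi et al., 2015; Della Vecchia et al., 2021); see Schreiber (2026) for a recent discussion of the choice of centers. For noiseless function values, interpolation at random nodes is also well understood (Belhadji et al., 2020; Krieg and Sonnleitner, 2024). In these sampling schemes the law of the centers is chosen by the user. The marginal vectors, by contrast, are selected by a nonsmooth optimization from the same noisy outputs that are to be interpolated.

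The present paper gives a positive answer for Sobolev and Gaussian kernels. All nonmarginal observations can be discarded, and no refitting is needed beyond one $m\times m$ linear system.

For Sobolev kernels, the main step is an exponential bound on the probability that a region contains no marginal vectors (Theorem 2). It follows that they are as good a set of interpolation nodes, in order of magnitude, as an independent sample of the same size (Theorem 3). The interpolant attains the minimax rate, exactly in $L^q$ for $q<2$ and up to a logarithm in $L^2$ (Theorem 4). No expansion on the inputs can do so with fewer terms, up to a logarithmic factor (Proposition 3). For the Gaussian kernel, a different argument gives a nearly parametric rate with polylogarithmically many terms (Theorem 5). No moments of the errors are required, so that Cauchy noise is allowed.

Section 2 introduces the notation and the noise model. Section 3 studies finite perturbations of the data for a general kernel, and Section 4 uses them to locate the marginal vectors. The error of the interpolant is assessed in Section 5, and open issues are listed in Section 6. Three proofs based on standard techniques are given in Appendix A.

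## 2. Preliminaries

The data are $y_i=f^0(x_i)+v_i$, $i=1,\dots,\ell$, with deterministic inputs except in Section 5.2. Let $\mathcal H$ be an RKHS with norm $\|\cdot\|$ and kernel $K$, and write $K_x=K(x,\cdot)$ and $K_i=K_{x_i}$. It is assumed that $\kappa=\sup_xK(x,x)$ is finite and that the matrix $\mathbf K=[K(x_i,x_j)]$ is positive definite. For $C>0$ and $\varepsilon\ge0$, the SVR estimate is

$$\hat f=\arg\min_{f\in\mathcal H}\Big(C\sum_{i=1}^\ell V_\varepsilon(y_i-f(x_i))+\frac12\|f\|^2\Big),\qquad V_\varepsilon(r)=\max\{|r|-\varepsilon,0\}.\tag{1}$$

Let $r_i=y_i-\hat f(x_i)$. By the quantitative representer theorem (Steinwart, 2003; De Vito et al., 2004), $\hat f$ is characterized by

$$\hat f=\sum_{i=1}^\ell a_iK_i,\qquad a_i\in C\,\partial V_\varepsilon(r_i).\tag{2}$$

The marginal vectors are indexed by $I_M=\{i:|r_i|=\varepsilon\}$, and $m=\#I_M$. The subscript $M$ denotes restriction to $I_M$. The object of the paper is the *marginal interpolant*

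$$\hat f_M=\sum_{i\in I_M}\tilde a_iK_i,\qquad \tilde a=\mathbf K_{MM}^{-1}(y_M-r_M),\tag{3}$$

with $\hat f_M=0$ if $m=0$. The entries of $r_M$ are $\pm\varepsilon$, so $\hat f_M$ is determined by $m$ observations and $m$ signs.

Let $\mathcal N$ be the subspace of functions vanishing at the marginal inputs, and $N$ the orthogonal projector onto it. Then $\hat f-\hat f_M=N\hat f$, whence

$$|\hat f(x)-\hat f_M(x)|\le S(x)\|\hat f\|,\qquad S(x):=\|NK_x\|=\sup_{g\in\mathcal N,\ \|g\|\le1}|g(x)|.\tag{4}$$

When needed, the dependence on the outputs is shown as $\hat f_y$ and $N_y$. For $u\in\mathcal H$, the symbol $y+u$ stands for the vector with entries $y_i+u(x_i)$. Call $y$ *regular* if $a_i\notin\{0,\pm C\}$ for all $i\in I_M$. At a regular $y$, Proposition 1 of Dinuzzo et al. (2007) reads

$$\frac{d}{dt}\hat f_{y+tu}\Big|_{t=0}=u-N_yu.\tag{5}$$

The following assumption is in force throughout.

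**Assumption 1** *The errors $v_i$ are independent and have positive densities $p_i$. There are positive constants $\rho,\bar\rho,b,\sigma$ such that $p_i\le\bar\rho$ everywhere, $p_i(v)\ge\rho$ for $|v|\le\varepsilon+2b$, and*

$$\int\frac{p_i(v)^2}{p_i(v+t)}\,dv\le e^{t^2/\sigma^2},\qquad t\in\mathbb R.\tag{6}$$

Gaussian densities satisfy this assumption for any $b$. So do densities whose logarithm is $L$-Lipschitz, because the integral is then at most $1+(e^{L|t|}-1)^2$. These include the Laplace, logistic and Student laws.

Marginal vectors can be expected only where the boundary of the tube passes through the data. Several results are therefore stated on the event

$$\mathcal E=\Big\{\max_i|\hat f(x_i)-f^0(x_i)|\le b\Big\}.$$

This restriction is absent from Theorems 4 and 5.

## 3. Sensitivity to Finite Perturbations

In this section the kernel, the inputs and $f^0$ are arbitrary. The first result uses the optimality conditions as a change of variables, as done in other settings by Koenker and Bassett (1978) and Zhou (2014).

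**Proposition 1** *Almost every $y$ is regular. Conditionally on $a$, the residuals $r_i$, $i\notin I_M$, are independent. The density of $r_i$ is proportional to $p_i(r+\hat f(x_i)-f^0(x_i))$, restricted to $(-\infty,-\varepsilon)$, $(-\varepsilon,\varepsilon)$ or $(\varepsilon,\infty)$ according as $a_i=-C$, $0$ or $C$.*

**Proof.** The graph of $C\partial V_\varepsilon$ is a staircase. By (2), the map $(a,r)\mapsto y=\mathbf Ka+r$ is a bijection from the product of $\ell$ staircases onto $\mathbb R^\ell$. Remove the points with $|r_i|=\varepsilon$ and $a_i\in\{0,\pm C\}$ for some $i$. Their image has measure zero.

What remains is a finite union of products of open intervals, and $a$ identifies the piece. On each piece the map is affine in the free coordinates, namely $a_M$ and the nonmarginal residuals, with Jacobian $\det\mathbf K_{MM}$. These coordinates therefore have density

$$\det\mathbf K_{MM}\prod_{i=1}^\ell p_i\big(r_i+(\mathbf Ka)_i-f^0(x_i)\big),$$

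which factorizes for fixed $a$. ■

Subtracting a linear term $\langle\xi,f\rangle$, $\xi\in\mathcal H$, from the cost in (1) is equivalent to shifting the data. Indeed, completing the square shows that the new minimizer is

$$f^\xi=\xi+\hat f_{y-\xi}.\tag{7}$$

The map $\xi\mapsto f^\xi$ is a proximal map. Hence it is nonexpansive and is the gradient of a convex function $\Psi$ (Moreau, 1965). By (5), its derivative is $N_{y-\xi}$ whenever $y-\xi$ is regular.

Now delete observation $i$, call $z$ the remaining outputs, and apply (7) to them with $\xi=\alpha K_i$, as in incremental training (Cauwenberghs and Poggio, 2001). Put $G(\alpha)=f^{\alpha K_i}(x_i)$ and $N_\alpha=N_{z-\alpha K_i}$. The function $G$ is Lipschitz, and $G'(\alpha)=\|N_\alpha K_i\|^2>0$ for almost all $(\alpha,z)$.

By (2), observation $i$ has coefficient $\alpha$, with $0<|\alpha|<C$, exactly when $y_i=G(\alpha)+\varepsilon\operatorname{sign}\alpha$. In that case $\hat f=f^{\alpha K_i}$, and the other marginal vectors are those of $z-\alpha K_i$. Changing variable from $y_i$ to $\alpha$ gives, for any nonnegative function $X$ of the data,

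$$E\big[X\,1_{\{i\in I_M\}}\mid z\big]=\int_{-C}^{C}X\,\|N_\alpha K_i\|^2\,p_i\big(G(\alpha)+\varepsilon\operatorname{sign}\alpha-f^0(x_i)\big)\,d\alpha.\tag{8}$$

Deleting several observations gives an auxiliary bound on $m$.

**Proposition 2** *It holds that $E[2^m]\le\det(I+2C\bar\rho\,\mathbf K)$.*

**Proof.** Fix an index set $T$ and the outputs outside $T$. Apply (7) to these outputs with $\xi=\sum_{i\in T}\alpha_iK_i$, and let $G(\alpha)=(f^\xi(x_i))_{i\in T}$. We have $\|\xi\|=|\mathbf K_{TT}^{1/2}\alpha|$, and $|\mathbf K_{TT}^{-1/2}(g(x_i))_{i\in T}|\le\|g\|$ for all $g\in\mathcal H$. Thus $\mathbf K_{TT}^{-1/2}G(\mathbf K_{TT}^{-1/2}\,\cdot)$ is nonexpansive, and $G$ multiplies volumes by at most $\det\mathbf K_{TT}$.

If $y$ is regular and $T\subseteq I_M$, then $y_T=G(a_T)+\varepsilon\operatorname{sign}a_T$ with $a_T\in[-C,C]^T$. Treating each orthant separately,

$$\Pr(T\subseteq I_M)\le(2C\bar\rho)^{\#T}\det\mathbf K_{TT}.$$

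Summation over $T$ concludes the proof. ■

Formula (8) says that an input far from the span of the marginal vectors is likely to become marginal itself. This already yields a representation result.

**Theorem 1** *Let $t_0=\min\{C,\ b/\kappa,\ \sigma/(\kappa\sqrt\ell)\}$. Then*

$$E\Big[1_{\mathcal E}\,\frac1\ell\sum_{i=1}^\ell S(x_i)\Big]\le5\sqrt{\frac{E[m]}{\rho\,t_0\,\ell}}.$$

**Proof.** Fix $i$. For $j=1,2$ define

$$F_j(\alpha,z)=\|N_\alpha K_i\|^2\,1_{\{|G(\alpha)-f^0(x_i)|\le jb\}}.$$

If $i\in I_M$, then $S(x_i)=0$. Otherwise $a_i\in\{0,\pm C\}$, $\hat f=f^{a_iK_i}$ and $N=N_{a_i}$. Hence

$$1_{\mathcal E}S(x_i)\le\sum_{\alpha\in\{0,\pm C\}}F_1(\alpha,z)^{1/2}.$$

Let $|t|\le t_0$. Replacing $(\alpha,z)$ by $(\alpha+t,z+tK_i)$ leaves $N_\alpha$ unchanged and moves $G(\alpha)$ by at most $b$. Therefore $F_1(\alpha,z)\le F_2(\alpha+t,z+tK_i)$. The shift of $z$ has Euclidean length at most $\sigma$, so the Cauchy-Schwarz inequality and (6) give

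$$\big(E[F_1(\alpha,z)^{1/2}]\big)^2\le e\,E[F_2(\alpha+t,z)].$$

Average over $t\in(0,t_0)$, or over $t\in(-t_0,0)$ if $\alpha=C$. By (8), the average of the right side is at most $e\Pr(i\in I_M)/(\rho t_0)$. The claim follows from $3\sqrt e<5$ and concavity of the square root. ■

Thus, on $\mathcal E$, a fit of bounded norm is reproduced in sample by its marginal interpolant when $E[m]$ is small compared with both $C\ell$ and $\sqrt\ell$. Sharp rates need a finer analysis.

Perturb $y$ into $y+u$, with $u\in\mathcal H$. Let $\varphi=\hat f_{y+u}-\hat f_y$ and $g_u=u-\varphi$. The residuals change by $g_u(x_i)$; let $\Delta a_i$ be the changes of the coefficients. Since $\langle\varphi,g_u\rangle=\sum_i\Delta a_i\,g_u(x_i)$,

$$\|u\|^2-\|g_u\|^2=\|\varphi\|^2+2\sum_{i=1}^\ell\Delta a_i\,g_u(x_i).\tag{9}$$

Every term of the sum is nonnegative, by monotonicity of $\partial V_\varepsilon$. So $u\mapsto g_u$ reduces norms. In the absence of marginal vectors it will be seen to preserve volume, and the two properties conflict.

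In the next two lemmas, $U$ is a finite dimensional subspace of $\mathcal H$, and $\gamma$ is the Gaussian law on $U$ with density proportional to $\exp(-\|u\|^2/2\tau^2)$.

**Lemma 1** *Suppose that the elements of $U$ vanish at $x_i$ for all $i\notin T$. Fix $y$, and let $W$ be the set of $u\in U$ such that $y+u$ has no marginal index in $T$. Then, for every $\Delta\ge0$,*

$$\gamma\{u\in W:\ \|u\|^2-\|g_u\|^2\ge\Delta\}\le e^{-\Delta/2\tau^2}.$$

**Proof.** Let $\pi(u)$ be the orthogonal projection of $g_u$ onto $U$. The projection of $\hat f_{y+u}$ onto $U$ depends only on its coefficients $a_T$. On $W$ these take finitely many values. Thus $W$ splits into finitely many Borel pieces, on each of which $\pi$ is a translation.

Suppose that $u,u'\in W$ and $\pi(u)=\pi(u')$, and put $g=g_{u'}-g_u$. Monotonicity, applied to the data $y+u$ and $y+u'$, gives $\langle u'-u-g,g\rangle\ge0$. Since $g$ is orthogonal to $U$, it follows that $g=0$. The two data sets then have the same residuals, hence the same $a_T$. So $u$ and $u'$ lie in the same piece and must coincide.

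Consequently $\pi$ is injective and volume preserving on $W$. On the set in the statement, $\|\pi(u)\|^2\le\|u\|^2-\Delta$, so the density of $\gamma$ at $u$ is at most $e^{-\Delta/2\tau^2}$ times its density at $\pi(u)$. Integration ends the proof. ■

The second lemma turns a bound over artificial perturbations into a bound over the actual errors.

**Lemma 2** *Let $\mathcal V\subseteq\mathbb R^\ell$ be a Borel set such that $\gamma\{u:y+u\in\mathcal V\}\le\delta$ for every $y\in\mathcal V$. Then*

$$\Pr(y\in\mathcal V)^2\le\delta\,\chi,\qquad\chi:=\int\exp\Big(\sigma^{-2}\sum_iu(x_i)^2\Big)d\gamma(u).$$

**Proof.** Let $p$ be the density of $y$ and $P=\Pr(y\in\mathcal V)$. On $L^2(\mathbb R^\ell)$ consider the form

$$[F_1,F_2]=\iint F_1(y)F_2(y+u)\,dy\,d\gamma(u).$$

It is symmetric and positive semidefinite, with norm at most one, because the characteristic function of a centered Gaussian vector takes values in $[0,1]$.

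Take $F=1_{\mathcal V}\sqrt p$. The inequality $2\sqrt{p(y)p(y+u)}\le p(y)+p(y+u)$ and the symmetry of $\gamma$ give $[F,F]\le\delta P$. Hence $[F,\sqrt p\,]^2\le\delta P$.

Let $Z=\sqrt{p(y+u)/p(y)}$, with $y$ and $u$ independent. Then $E[1_{\mathcal V}Z]=[F,\sqrt p\,]$, and $E[Z^{-2}]\le\chi$ by (6). By Hölder's inequality,

$$P^3\le(E[1_{\mathcal V}Z])^2\,E[Z^{-2}]\le\delta P\chi.\qquad■$$

## 4. Location and Number of the Marginal Vectors

Let $\Omega=[0,1]^d$. A *cube* will always be a dyadic subcube $Q$ of $\Omega$, with side $\eta_Q$. Boundaries are assigned so that cubes of equal side partition $\Omega$.

**Assumption 2**

*(i) $\mathcal H$ is the Sobolev space $H^s(\Omega)$, $s>d/2$, with any equivalent Hilbert norm.*

*(ii) The inputs lie in $\Omega$. For some $\mu\ge1$ and $h_0\ge\ell^{-1/d}$, every cube of side $\eta\ge h_0$ contains between $\ell\eta^d/\mu$ and $\mu\ell\eta^d$ of them.*

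Condition (i) covers the Matérn kernels (Wendland, 2005), among them the exponential kernel used by Dinuzzo et al. (2007). Condition (ii) holds for grids with $h_0$ of order $\ell^{-1/d}$. For independent inputs whose density is bounded above and away from zero, it holds with high probability with $h_0$ of order $(\log\ell/\ell)^{1/d}$.

Define the *resolution* of SVR as

$$h=(C\ell)^{-1/(2s)}.$$

The letters $c,c'$ denote positive constants that may change from line to line, whereas numbered constants are fixed. Unless otherwise stated, they depend only on $d$, $s$, the kernel, $\mu$ and the constants of Assumption 1.

Two standard facts are needed. Let $\omega_Q(g)$ be the uniform distance on $Q$ between $g$ and the polynomials of degree less than $s$. For any family of disjoint cubes,

$$\sum_Q\eta_Q^{d-2s}\,\omega_Q(g)^2\le c_1\|g\|^2.\tag{10}$$

Indeed, by the Bramble-Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling, each term is bounded by a multiple of the squared seminorm of order $s$ on $Q$. These squared seminorms are superadditive.

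Next, fix a smooth function $\psi$, compactly supported in the interior of $\Omega$, with $\omega_\Omega(\psi)=4$. Let $\psi_Q$ be its copy on $Q$, obtained by rescaling the argument. For cubes of a common side $\eta$,

$$\Big\|\sum_Qt_Q\psi_Q\Big\|^2\le c_2\,\eta^{d-2s}\sum_Qt_Q^2.\tag{11}$$

This is immediate for integer $s$, and follows by interpolation between integer orders otherwise.

The span of $\psi$ and the polynomials of degree less than $s$ is finite dimensional. By equicontinuity, there is a power of two $B$ such that every $F$ in this span oscillates by at most $\frac12\sup_\Omega|F|$ on each cube of side $1/B$. The $B^d$ subcubes of $Q$ of side $\eta_Q/B$ will be called its *parts*.

**Lemma 3** *Let $g,\varphi\in\mathcal H$ and $w>0$.*

*(a) If a point $z_j$ is chosen in each part of $Q$, then $\sup_Q|g|\le3\omega_Q(g)+2\max_j|g(z_j)|$.*

*(b) If $|t|\ge w$ and $\omega_Q(\varphi)\le w$, then on some part of $Q$ the function $t\psi_Q-\varphi$ is everywhere $\ge w$ or everywhere $\le-w$.*

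**Proof.** By the choice of $B$, a nonzero $F$ in the rescaled span has constant sign and satisfies $|F|\ge\frac12\sup_Q|F|$ on some part. For (a), apply this to the best polynomial approximation of $g$. For (b), apply it to $t\psi_Q-P$, where $P$ is the best approximation of $\varphi$, and note that $\sup_Q|t\psi_Q-P|\ge4w$. ■

The next theorem requires no smoothness of $f^0$.

**Theorem 2** *Under Assumption 2, there are constants $A\ge B$ and $\theta>0$ with the following property. Let $Ah_0\le h\le1$, and let $\eta$ be the power of $1/2$ in $[h,2h)$. For any $k$ distinct cubes of side $\eta$,*

$$\Pr(\mathcal E\text{ holds and none of the }k\text{ cubes contains a marginal input})\le4e^{-\theta k/4}.$$

**Proof.** Put $n=\ell\eta^d\ge A^d$ and $w=w_0/\sqrt n$. The constants will be fixed in the order $\theta$, $w_0$, $A$. Each part of the given cubes contains at least $n/(\mu B^d)$ inputs. Define

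$$n_1=\frac{\rho bn}{2\mu B^d},\qquad n_2=\frac{\rho wn_1}{2}=c_3wn,\qquad c_3=\frac{\rho^2b}{4\mu B^d}.$$

Call a cube *crowded* if each of its parts contains at least $n_2$ inputs with $r_i\in(\varepsilon,\varepsilon+w)$ and at least $n_2$ with $r_i\in(-\varepsilon-w,-\varepsilon)$. Let $\mathcal V$ be the set of outputs for which at least $3k/4$ of the cubes are crowded and none contains a marginal input.

*Step 1: crowded cubes force contraction.* Let $U$ be the span of the $k$ functions $\psi_Q$. Call $u=\sum t_Q\psi_Q$ *large* if $|t_Q|\ge w$ for at least $k/2$ cubes. Take $y\in\mathcal V$ and a large $u$. At least $k/4$ cubes are crowded and have $|t_Q|\ge w$. For each of them there are two cases in (9).

If $\omega_Q(\varphi)>w$, then by (10) the cube contributes at least $\eta^{d-2s}w^2/c_1$ to $\|\varphi\|^2$.

Otherwise, Lemma 3(b) gives a part on which, say, $g_u\ge w$. There, at least $n_2$ residuals move from below $-\varepsilon$ to above $-\varepsilon$, and each has $\Delta a_i\ge C$. The case $g_u\le-w$ is symmetric. Since $C\ell\ge\eta^{-2s}$, the cube contributes at least $2Cwn_2\ge2c_3\eta^{d-2s}w^2$ to the last term of (9).

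Altogether, with $c_4=\frac14\min\{1/c_1,2c_3\}$,

$$\|u\|^2-\|g_u\|^2\ge c_4\,k\,\eta^{d-2s}w^2.\tag{12}$$

*Step 2: the set $\mathcal V$ is improbable.* Take $\gamma$ with $\tau^2=256\,c_2\eta^{d-2s}w^2$. By (11), the covariance matrix of $(t_Q)$ is at least $(16w)^2I$. Any $j$ given coordinates therefore lie in $(-w,w)$ with probability at most $16^{-j}$. Hence $u$ fails to be large with probability at most $2^k16^{-k/2}=2^{-k}$.

Apply Lemma 1, with $T$ indexing the inputs in the $k$ cubes. By (12), for every $y\in\mathcal V$,

$$\gamma\{u:y+u\in\mathcal V\}\le2e^{-\theta k},\qquad\theta:=\min\Big\{\log2,\ \frac{c_4}{512c_2}\Big\}.$$

Note that $\theta$ depends neither on $w_0$ nor on $A$.

Since $\omega_Q(u)=4|t_Q|$, inequality (10) gives

$$\sigma^{-2}\sum_iu(x_i)^2\le c\,n\sum_Qt_Q^2\le c\,n\,\eta^{2s-d}\|u\|^2=c_5w_0^2\,\|u\|^2/\tau^2.$$

The variable $\|u\|^2/\tau^2$ is chi-squared with $k$ degrees of freedom. For a small enough constant $w_0$, it follows that $\chi\le(1-2c_5w_0^2)^{-k/2}\le e^{\theta k/2}$. Lemma 2 then yields $\Pr(y\in\mathcal V)\le\sqrt2\,e^{-\theta k/4}$.

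*Step 3: most cubes are crowded.* We use the Chernoff bound: a sum of independent indicators with mean at least $2x$ is smaller than $x$ with probability at most $e^{-x/4}$.

Each of the events $v_i>\varepsilon+b$ and $v_i<-\varepsilon-b$ has probability at least $\rho b$. So, except with probability $2B^de^{-n_1/4}$, every part of a given cube contains at least $n_1$ errors of each kind. These exceptions are independent across cubes. On $\mathcal E$, such errors produce $a_i=C$ and $a_i=-C$, respectively.

Now condition on a value of $a$ for which $\mathcal E$ holds, and suppose $w\le b$. By Proposition 1, each observation with $a_i=\pm C$ lies within $w$ of the tube with probability at least $\rho w$, independently of the others. Consider a cube whose parts all contain at least $n_1$ coefficients of each of these two values. It fails to be crowded with conditional probability at most $2B^de^{-n_2/4}$, again independently across cubes.

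As $n_2=c_3w_0\sqrt n$, we can choose $A$ so large that $w\le b$ and both failure probabilities are at most $2^{-16}$. Each kind of failure then affects more than $k/8$ cubes with probability at most $2^k2^{-2k}$. The probability in the statement is thus at most $\Pr(y\in\mathcal V)+2\cdot2^{-k}\le4e^{-\theta k/4}$. ■

The order of the degrees of freedom now follows from an eigenvalue estimate, proved in Appendix A.

**Lemma 4** *If (10) holds, then $\log\det(I+tC\mathbf K)\le c\,h^{-d}$ for each $t>0$, with $c$ depending also on $t$.*

**Corollary 1** *Under the assumptions of Theorem 2, $E[m]\le c\,h^{-d}$ and*

$$\Pr\big(\mathcal E\text{ holds and }m\notin[c'h^{-d},\,c\,h^{-d}]\big)\le c\exp(-c'h^{-d}).$$

**Proof.** The upper bounds follow from Proposition 2 and Lemma 4, by the inequalities of Jensen and Markov. For the lower bound, let $k=\eta^{-d}$. If $m\le\delta k$, then $k-\lfloor\delta k\rfloor$ cubes of side $\eta$ contain no marginal input. There are at most $(e/\delta)^{\delta k}$ such families. For a small constant $\delta$, Theorem 2 and the union bound give the claim. ■

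## 5. Prediction Error of the Marginal Interpolant

### 5.1 Sobolev Kernels

Let $\|\cdot\|_q$ denote the $L^q$ norm for either Lebesgue measure on $\Omega$ or the empirical distribution of the inputs. Define

$$R_q=\sup\{\|g\|_q:\ g\in\mathcal N,\ \|g\|\le1\},\qquad\text{so that}\qquad\|\hat f-\hat f_M\|_q\le R_q\|\hat f\|.$$

The passage from Theorem 2 to a bound on $R_q$ follows the theory of functions with scattered zeros (Narcowich et al., 2005). The use of a local mesh size, which removes the logarithm when $q<2$, is taken from Krieg and Sonnleitner (2024).

**Theorem 3** *Under the assumptions of Theorem 2, for $1\le q<2$ and with $c$ depending also on $q$,*

$$E[1_{\mathcal E}R_q^2]\le c\,h^{2s}.$$

*Moreover, for all $t\ge0$ and $x\in\Omega$,*

$$\Pr\Big(\mathcal E\text{ holds and }R_2>c\,h^s\big(\log(e/h)+t\big)^{s/d}\Big)\le e^{-t},\qquad E[1_{\mathcal E}S(x)^2]\le c\,h^{2s-d}.$$

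**Proof.** Call a cube *full* if each of its parts contains a marginal input. Starting from $\Omega$, replace a cube by its $2^d$ subcubes of half the side whenever these are all full and have side at least $B\eta$. This ends in a partition of $\Omega$. Let $\zeta(x)$ be the side of the final cube containing $x$.

A final cube of side $\zeta\ge2B\eta$ contains a cube of side $\zeta/(2B)$ without marginal inputs, in one of $(2B)^d$ positions. Theorem 2 gives

$$\Pr(\mathcal E,\ \zeta(x)=\zeta)\le c\exp\big(-c'(\zeta/h)^d\big).\tag{13}$$

Summing over dyadic values, $E[1_{\mathcal E}\zeta(x)^r]\le c\,h^r$ for each $r>0$, with $c$ depending on $r$. A union bound over the cubes also gives, for $\zeta\ge4Bh$,

$$\Pr\big(\mathcal E,\ \sup_x\zeta(x)\ge\zeta\big)\le c\,h^{-d}\exp\big(-c'(\zeta/h)^d\big).$$

Let $g\in\mathcal N$. If $\Omega$ was split, all final cubes are full, and Lemma 3(a) gives $\sup_Q|g|\le3\omega_Q(g)$. Otherwise use $\sup|g|\le\sqrt\kappa\|g\|$. In both cases, by (10),

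$$\sum_Q\eta_Q^{d-2s}\sup_Q g^2\le c\|g\|^2.$$

In particular $S(x)^2\le c\,\zeta(x)^{2s-d}$, which proves the last claim.

Each final cube has measure at most $\mu\eta_Q^d$, so $\|\zeta^{-s}g\|_2\le c\|g\|$. By Hölder's inequality, $R_q\le c\|\zeta^s\|_r$ with $1/r=1/q-1/2$. For $q<2$ we have $2\le r<\infty$, and the first claim follows from the moment bound and Jensen's inequality. For $q=2$ use the tail bound on $\sup\zeta$. ■

**Remark 1** *Suppose that $(\varepsilon,C)$ is selected from a grid of $J$ pairs, each satisfying the assumptions. Replacing $t$ by $t+\log J$, the bound on $R_2$ holds for the selected pair, whatever the selection rule. This includes the $C_p$ rule of Dinuzzo et al. (2007).*

It remains to control SVR itself. Put $\|g\|_*^2=\|g\|^2+C\sum_ig(x_i)^2$. The next lemma is proved in Appendix A.

**Lemma 5** *Assume (10), Assumption 2(ii) and $Bh_0\le h\le1$. Then, for all $g\in\mathcal H$,*

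$$\sup_\Omega|g|\le c_6h^{s-d/2}\|g\|_*,\qquad\|g\|_2\le c\,h^s\|g\|_*.\tag{14}$$

*If the errors are symmetric and $\|f^0\|\le R_0$, then, with $c,c'$ depending also on $R_0$,*

$$\Pr(\|\hat f-f^0\|_*\ge R)\le c\exp\Big(-\frac{c'R^2}{1+Ch^{-d}}\Big),\qquad0<R\le b\,h^{d/2-s}/c_6.\tag{15}$$

**Theorem 4** *Suppose that*

*(i) Assumption 2 holds, with $Ah_0\le\ell^{-1/(2s+d)}$,*

*(ii) the errors are symmetric and $\|f^0\|\le R_0$,*

*(iii) $C=\ell^{-d/(2s+d)}$.*

*Then $E[m]\le c\,\ell^{d/(2s+d)}$ and, with constants depending also on $R_0$ and $q$,*

$$E\|\hat f_M-f^0\|_q\le c\,\ell^{-s/(2s+d)},\qquad1\le q<2,$$

$$E\|\hat f_M-f^0\|_2\le c\,\ell^{-s/(2s+d)}(\log e\ell)^{s/d}.$$

*By contrast, for large $\ell$ the expansion (2) has on average at least $\rho b\ell$ nonzero terms.*

**Proof.** Here $h=\ell^{-1/(2s+d)}$ and $Ch^{-d}=1$. Take the largest admissible $R$ in (15). The event $\|\hat f-f^0\|_*\ge R$ has probability at most $c\exp(-c'h^{d-2s})$, which decays faster than any power of $\ell$. By (14), it contains the complement of $\mathcal E$.

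By (2), $\|\hat f\|\le C\ell\sqrt\kappa$ always, so $\|\hat f-f^0\|_*$ is bounded by a polynomial in $\ell$. Integrating (15) therefore gives $E\|\hat f-f^0\|_*^2\le c$. Hence $E\|\hat f\|^2\le c$ and $E\|\hat f-f^0\|_2\le c\,h^s$. Since $R_q\le\sqrt\kappa$, the complement of $\mathcal E$ contributes at most $c\,h^{2s}$ to $E[R_q^2]$. The error bounds now follow from Theorem 3 and

$$E\|\hat f_M-f^0\|_q\le E\|\hat f-f^0\|_2+\big(E[R_q^2]\,E\|\hat f\|^2\big)^{1/2}.$$

The bound on $E[m]$ is Corollary 1. Finally, on $\mathcal E$ every observation with $|v_i|>\varepsilon+b$ is a support vector, and $\Pr(|v_i|>\varepsilon+b)\ge2\rho b$. ■

For Gaussian errors and Lebesgue norms, $\ell^{-s/(2s+d)}$ is the minimax rate (Stone, 1982; Tsybakov, 2009). The number of terms is nearly optimal too, as shown by an entropy argument given in Appendix A.

**Proposition 3** *Under Assumption 2(i), consider an estimator that is a linear combination of the $K_i$. Suppose that, for every $\|f^0\|\le1$, it has on average at most $J$ nonzero terms and expected $L^1(\Omega)$ error at most $\delta$. If $\delta$ is below a constant, then $J\ge c'\delta^{-d/s}/\log(e\ell)$.*

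At the minimax rate, this means $J\ge c'\ell^{d/(2s+d)}/\log(e\ell)$.

### 5.2 Gaussian Kernel

The Gaussian RKHS contains no localized functions such as $\psi_Q$, so the proof of Theorem 2 does not apply. Theorem 1 does apply, but its bound stops at about $\ell^{-1/4}$. The argument below first controls the high-degree polynomial coefficients of a function in $\mathcal N$, and then reaches the others by multiplication.

**Theorem 5** *Let $K(x,x')=\exp(-\beta|x-x'|^2/2)$ on $\Omega$. Suppose that*

*(i) the inputs are i.i.d., with density $p_X$ bounded above and away from zero on $\Omega$,*

*(ii) the errors are i.i.d. and independent of the inputs, with a symmetric density that is Gaussian or has a Lipschitz logarithm,*

*(iii) $\beta$, $C$, $\varepsilon$ and $f^0\in\mathcal H$ are fixed as $\ell\to\infty$.*

*Then $E[m]=O(\log^{d+1}\ell)$. For every $\delta>0$, with probability tending to one,*

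$$\sup_\Omega S\le\ell^{-1/2+\delta},\qquad\sup_\Omega|\hat f_M-f^0|\le\ell^{-1/2+\delta}.$$

**Proof.** The symbol $\lesssim$ will hide deterministic factors $\ell^{o(1)}$. They are uniform over $f^0$ in bounded subsets of $\mathcal H$, and over the weights and indices introduced below.

Write $K(x,x')=\Gamma(x)\Gamma(x')e^{\beta x\cdot x'}$ with $\Gamma(x)=e^{-\beta|x|^2/2}$. For large $\ell$, truncating the exponential series at degree $\lceil\log\ell\rceil$ splits $\mathbf K$ into two positive semidefinite matrices. One has rank $O(\log^d\ell)$ and the other has trace at most one. Proposition 2 gives the bound on $E[m]$.

The space $\mathcal H$ is continuously embedded in every $H^s(\Omega)$, so (10) holds for all $s>d/2$. By the Chernoff bound, Assumption 2(ii) holds with $h_0=\ell^{-1/(2d)}$ except with probability $o(1/\ell)$. Apply Lemma 5 with $s$ large and $R=h^{-d}$. For every $\delta>0$, except with probability $o(1/\ell)$,

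$$\|\hat f\|\le\ell^\delta,\qquad\sup_\Omega|\hat f-f^0|\le\ell^{-1/2+\delta}.\tag{16}$$

In view of (4), only the bound on $S$ remains to be proved.

*Step 1: averages of point evaluations.* Let $\xi=\int\vartheta(x)K_x\,p_X(x)\,dx$, with a deterministic weight $|\vartheta|\le1$. Then $\|\xi\|^2\le\sup|\xi|\le1$. Put $\Lambda^2=1+\sqrt\ell\,\sup|\xi|$. We claim that

$$E\|N\xi\|^2\lesssim\Lambda^2/\ell.\tag{17}$$

Let $w(x)=f^{CK_x}(x)-f^{-CK_x}(x)\in[0,2C]$, and add an independent observation with input $x$. On the event (16) with $\delta=1/2$, all the values $f^{\alpha K_x}(x)$, $|\alpha|\le C$, lie within $1+C$ of $f^0(x)$. By (8), the new observation is then marginal with conditional probability at least $c'w(x)$. By exchangeability, its unconditional probability of being marginal is $O(\log^{d+1}\ell)/\ell$. Hence $\bar w=\int w\,p_X$ satisfies $E[\bar w]\lesssim1/\ell$.

The function $\Phi(\xi)=\Psi(\xi)-\Psi(0)-\langle\xi,\hat f\rangle$ is convex. Since $f^{\alpha K_x}(x)$ is nondecreasing in $\alpha$, we have $\Phi(\alpha K_x)\le|\alpha|w(x)$ for $|\alpha|\le C$. Set $t_0=\min\{C,\ \sigma/(\sqrt\ell\sup|\xi|)\}$. By Taylor's formula and Jensen's inequality, almost surely

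$$\int_0^{t_0}(t_0-t)\,\|N_{y-t\xi}\,\xi\|^2\,dt=\Phi(t_0\xi)\le t_0\bar w.$$

Thus, for some $t\in(0,t_0)$,

$$E\|N_{y-t\xi}\,\xi\|^2\le2E[\bar w]/t_0\lesssim\Lambda^2/\ell.$$

The shift of the outputs has Euclidean length at most $\sigma$. Given the inputs, consider the log-likelihood ratio of the law of $y$ to that of $y-t\xi$, evaluated at $y$. Its mean is at most one by (6). Its tails are sub-Gaussian with a fixed constant, directly for Gaussian errors and by Hoeffding's inequality otherwise. So it exceeds $(\log\ell)^{2/3}$ with probability $o(1/\ell)$. Since $\|N\xi\|\le1$,

$$E\|N\xi\|^2\le e^{(\log\ell)^{2/3}}E\|N_{y-t\xi}\,\xi\|^2+o(1/\ell),$$

which proves (17).

*Step 2: stability of interpolation.* Write $\xi-N\xi=\sum_{i\in I_M}\lambda_iK_i$, with $\lambda_i=0$ outside $I_M$. In the notation of (8), Gram-Schmidt orthogonalization gives $\lambda_i=\langle N_\alpha\xi,N_\alpha K_i\rangle/\|N_\alpha K_i\|^2$. Therefore

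$$E[\lambda_i^2]\le\bar\rho\int_{-C}^CE\|N_\alpha\xi\|^2\,d\alpha.$$

Given $x_i$, the data $z-\alpha K_i$ are a sample of size $\ell-1$ with regression function $f^0-\alpha K_i$, whose norm is at most $\|f^0\|+C$. So (17) applies and $E[\lambda_i^2]\lesssim\Lambda^2/\ell$. By the Cauchy-Schwarz inequality and the bound on $E[m]$, it follows that $E\sum_i|\lambda_i|\lesssim\Lambda$.

Put $Y_\xi=(\sqrt\ell\,\|N\xi\|+\sum_i|\lambda_i|)/\Lambda$. Then $E[Y_\xi]\lesssim1$ and, simultaneously for all $f\in\mathcal H$,

$$|\langle\xi,f\rangle|\le\Lambda Y_\xi\Big(\ell^{-1/2}\|f\|+\max_{i\in I_M}|f(x_i)|\Big),\tag{18}$$

where an empty maximum is zero.

*Step 3: polynomial coefficients.* The elements of $\mathcal H$ are the functions $f=\Gamma F$, $F=\sum_\nu F_\nu x^\nu$, with $\|f\|^2=\sum_\nu\nu!\,\beta^{-|\nu|}F_\nu^2<\infty$ (Steinwart et al., 2006). Let $L_\nu$ be the tensor Legendre polynomials on $\Omega$, normalized by $\sup|L_\nu|=1$. The absolute values of their monomial coefficients sum to at most $6^{|\nu|}$, and $\int L_\nu^2\ge3^{-|\nu|}$. Let $F[\nu]$ be the coefficient of $L_\nu$ in the Legendre expansion of $F$.

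Define $\xi_\nu$ as in Step 1, with $\vartheta=c'L_\nu/(\Gamma p_X)$ and $c'=\inf\Gamma p_X$. Then $\langle\xi_\nu,\Gamma F\rangle=c'\int FL_\nu$, so that

$$|F[\nu]|\le c^{|\nu|+1}|\langle\xi_\nu,\Gamma F\rangle|,\qquad\xi_\nu(x)=c'\,\Gamma(x)\int e^{\beta x\cdot x'}L_\nu(x')\,dx'.$$

In each coordinate, $L_\nu$ is orthogonal to the monomials of lower degree. Expanding the exponential gives $\|\xi_\nu\|^2\le\sup|\xi_\nu|\le c^{|\nu|+1}/|\nu|!$.

Let $D$ be the least integer with $D!\ge\sqrt\ell$. Then $D=o(\log\ell)$, so $c^D\lesssim1$ and $D!\lesssim\sqrt\ell$. Put $Y=1+\sum_{|\nu|\le2D}Y_{\xi_\nu}$, for which $E[Y]\lesssim1$. By (18), for all $\Gamma F\in\mathcal H$ and $|\nu|\le2D$,

$$|F[\nu]|\lesssim Y\max\Big\{1,\sqrt{D!/|\nu|!}\Big\}\Big(\ell^{-1/2}\|\Gamma F\|+\max_{i\in I_M}|F(x_i)|\Big).\tag{19}$$

*Step 4: raising the degree.* Let $g=\Gamma F\in\mathcal N$ with $\|g\|\le1$, and put $F_0=\sum_{|\nu|<D}F[\nu]L_\nu$. The coefficients with $D\le|\nu|\le2D$ are bounded by (19). Those with $|\nu|>2D$ are at most $c^{|\nu|+1}/\sqrt{|\nu|!}$, and their sum is $\lesssim\ell^{-1/2}$ because $(2D)!\ge\ell$. Hence

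$$\sup_\Omega|F-F_0|\lesssim Y\ell^{-1/2},\qquad\max_{i\in I_M}|F_0(x_i)|\lesssim Y\ell^{-1/2}.$$

Let $P$ be a monomial of degree $D$, and set $F_1=PF_0$. For $|\nu|<D$,

$$\|\Gamma PL_\nu\|\lesssim\sqrt{(D+|\nu|)!}\lesssim\sqrt{D!\,|\nu|!}.$$

Together with (19), this gives $\|\Gamma F_1\|\lesssim Y\ell^{-1/2}D!\lesssim Y$. Also, $|F_1|\le|F_0|$ on $\Omega$. A second application of (19), now to $F_1$, yields

$$|F_1[\nu]|\lesssim Y^2\ell^{-1/2},\qquad D\le|\nu|\le2D.$$

All monomials of $F_1$ have degree between $D$ and $2D$. Their coefficients are therefore determined by the $F_1[\nu]$ just bounded, and their absolute sum is $\lesssim6^{2D}Y^2\ell^{-1/2}$. They are also the monomial coefficients of $F_0$. Thus $\sup|g|\lesssim Y^2\ell^{-1/2}$, uniformly in $g$. Markov's inequality for $Y$ completes the proof. ■

## 6. Concluding Remarks

The number of marginal support vectors was known to be the trace of the sensitivity matrix of SVR. Under the assumptions of Theorems 4 and 5, it is also the length of an expansion with essentially the same rate of convergence as the full solution. The centers of this expansion are selected by SVR itself, and its coefficients are obtained by interpolation.

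Some questions remain open. The proofs lose a logarithm in $L^2$ for Sobolev kernels and a factor $\ell^{o(1)}$ for the Gaussian kernel, and neither loss is claimed to be necessary. The constants have not been optimized and say little about small samples. For other kernels, only the in-sample bound of Theorem 1 has been established. An unpenalized offset is not covered, nor is classification, where the outputs have no density.

## Appendix A.

**Proof of Lemma 4.** For a dyadic side $\eta$, choose a point in each part of each cube of that side, $J=(B/\eta)^d$ points in all. If $g$ vanishes at these points, Lemma 3(a) and (10) give $\sup g^2\le9c_1\eta^{2s-d}\|g\|^2$. So every $K_i$ lies within squared distance $9c_1\eta^{2s-d}$ of a fixed subspace of dimension at most $J$. The decreasing eigenvalues of $\mathbf K$, extended by zeros, thus satisfy

$$J\lambda_{2J}\le\sum_{j>J}\lambda_j\le9c_1\ell\eta^{2s-d}.$$

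Since also $\lambda_1\le\kappa\ell$, we get $\lambda_j\le c\,\ell j^{-2s/d}$ for all $j$. Therefore

$$\sum_j\log(1+tC\lambda_j)\le h^{-d}\int_0^\infty\log(1+ct\,x^{-2s/d})\,dx,$$

and the integral is finite because $2s>d$. ■

**Proof of Lemma 5.** Take the cubes of side $\eta\in[h,2h)$. In each part, select the input at which $|g|$ is smallest. Lemma 3(a) and (10) give

$$\sum_Q\sup_Qg^2\le c\,\eta^{2s-d}\|g\|^2+\frac{c}{\ell\eta^d}\sum_ig(x_i)^2\le c\,h^{2s-d}\|g\|_*^2,$$

which implies (14).

The rest is a standard localization argument, see van de Geer (2000). On the ball $\|g\|_*\le R$ we have $|g|\le b$. Put $X_i(g)=V_\varepsilon(v_i-g(x_i))-V_\varepsilon(v_i)$, so that $|X_i(g)|\le|g(x_i)|$. The function $t\mapsto E[V_\varepsilon(v_i-t)-V_\varepsilon(v_i)]$ has zero derivative at the origin by symmetry. Its second derivative is $p_i(t+\varepsilon)+p_i(t-\varepsilon)$ almost everywhere. Hence $E[X_i(g)]\ge\rho\,g(x_i)^2/2$.

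Let $Z$ be the supremum over the ball of $C\sum_i(E[X_i(g)]-X_i(g))$. Symmetrization and contraction (Boucheron et al., 2013), followed by Lemma 4, give

$$E[Z]\le2CR\,\big(\operatorname{tr}(\mathbf K^{-1}+CI)^{-1}\big)^{1/2}\le c\,R\sqrt{Ch^{-d}}.$$

Changing one error changes $Z$ by at most $2Cc_6h^{s-d/2}R$. By the bounded differences inequality,

$$\Pr(Z\ge E[Z]+t)\le\exp\Big(-\frac{t^2}{2c_6^2R^2Ch^{-d}}\Big).$$

On the sphere $\|g\|_*=R$, the cost in (1) at $f^0+g$ exceeds that at $f^0$ by at least $\frac12\min\{\rho,1\}R^2-R_0R-Z$. If this is positive, convexity implies $\|\hat f-f^0\|_*<R$. This proves (15) when $R^2$ exceeds a large multiple of $1+Ch^{-d}$. For smaller $R$ it suffices to enlarge $c$. ■

**Proof of Proposition 3.** By Markov's inequality, every $f^0$ in the unit ball lies within $L^1$ distance $3\delta$ of an expansion with at most $3J$ terms.

Consider the $k=\eta^{-d}\ge8$ cubes of side $\eta$ and the functions $\sum t_Q\psi_Q$ with $t_Q\in\{0,\eta^s/\sqrt{c_2}\}$. By (11) they belong to the unit ball, and their $L^1$ norms are at most $c\,\eta^s$. By the Varshamov-Gilbert bound (Tsybakov, 2009), at least $2^{k/8}$ of them have mutual $L^1$ distances at least $c_7\eta^s$. Choose the smallest dyadic $\eta$ with $c_7\eta^s\ge12\delta$.

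Their approximating expansions are $c_7\eta^s/2$ apart and have norms at most $c\,\eta^s$. By comparison of volumes, a subspace of dimension at most $3J$ contains at most $c^{3J}$ of them. At most $(\ell+1)^{3J}$ such subspaces are spanned by the $K_i$. Hence $2^{k/8}\le(c(\ell+1))^{3J}$, and $k\ge c'\delta^{-d/s}$ gives the claim. ■
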